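# Optimal projection-cost-preserving sketches from subspace embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-cost-preserving sketch (PCPS) retains the distance from a matrix to every $k$-dimensional subspace. We prove that any random sketch preserves these costs within the same interval in which it preserves norms on $(k+1)$-dimensional subspaces. Only the moments of the overshoot beyond that interval grow, by a factor $\sqrt3$ for the Frobenius cost. This determines the optimal sketch size. For fixed accuracy $\epsilon$ and fixed failure probability, as $k\to\infty$ with $n/k\to\infty$, the least width of an oblivious PCPS for matrices with $n$ columns is
$$(1+o(1))\,k\,\big(1+\sqrt{1-\epsilon^2}\big)^2/\epsilon^2 .$$
Gaussian sketches attain this width, with an explicit bound for every $k$, and sign matrices of polylogarithmic row sparsity attain it asymptotically. The reduction also holds for sums of $p$-th powers of distances. For $p\ge1$ it turns sampling bounds for subspaces into strong coresets for subspace approximation with only a constant loss. For example, $O(k\log(2k)/\epsilon^2)$ columns suffice for $p=1$.

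## 1 Introduction

Log-determinants of large positive definite matrices are commonly estimated by combining stochastic Lanczos quadrature [3] with the removal of a dominant subspace [2]. Han, Li, Huang and Zhu [1] take this subspace from the leading singular vectors of $\log(A)S$, where $S$ is a Gaussian matrix with $q$ columns. They justify the choice through projection-cost preservation, require $q\ge288k/(\epsilon^2\delta)$, and ask for the optimal bounds. Their analysis also raises a structural question: which property of $S$ makes it a PCPS? The same questions arise in principal component analysis and $k$-means clustering [4, 5]. Earlier work falls into three groups.

First, Cohen, Elder, Musco, Musco and Persu [5] showed that $O(k/\epsilon^2)$ columns suffice. Their proof, simplified in [6], splits the matrix into a head and a tail. It needs a subspace embedding, two approximate matrix products and a Frobenius norm estimate. The closest predecessor of our reduction is due to Cohen, Nelson and Woodruff [7], who derive the needed product bounds from moment bounds for subspace embeddings. These arguments multiply the distortion by a constant, so they do not locate the optimal width.

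Second, sharp results are known for related problems. The distortion of a Gaussian matrix on one subspace is classical [9], and the order $k/\epsilon^2$ is necessary for oblivious subspace embeddings [8]. Epperly and Webber [10] recently identified minimax optimal embeddings for sketched least squares and the randomized SVD. These results do not control all projection costs at once.

Third, column samples that preserve sums of $p$-th powers of distances are studied as strong coresets for subspace approximation. Following Sohler and Woodruff [11], Woodruff and Yasuda [12] obtained the sizes $\tilde O(k\epsilon^{-4/p})$ for $1\le p<2$ and $\tilde O(k^{p/2}\epsilon^{-p})$ for $p>2$. We recall, but have not verified, a 2026 preprint of Lin, Mirrokni and Woodruff that lowers both exponents of $1/\epsilon$ to $2$ up to polylogarithmic factors. We claim no priority for that exponent.

This paper shows that preserving all rank-$k$ projection costs reduces to embedding one random subspace of dimension at most $k+1$. The main ingredient is a Gaussian form of the idea behind Crofton's formula [13]: a random $(k+1)$-dimensional subspace meets each subspace of codimension $k$ in a uniformly distributed line. For $p=2$ we obtain the exact asymptotic width of oblivious sketches. For $p\ge1$ we obtain coresets that lose no logarithm and no power of $\epsilon$ relative to the sampling bounds for subspaces.

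Section 2 collects definitions and known tools. Section 3 states the results, and Section 4 proves them. Section 5 compares design parameters and returns to the log-determinant. Section 6 concludes.

## 2 Preliminaries

All three main theorems rest on Lemma 4.1. Theorem 3.1 follows from it directly, Theorem 3.2 also uses Lemmas 4.2–4.4, and Theorem 3.3 also uses Lemmas 4.5–4.7.

Throughout, $k\ge1$, $B\in\mathbb R^{m\times n}$ is nonzero, and $S\in\mathbb R^{n\times q}$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\|X\|_{L^\ell}=(\mathbb E|X|^\ell)^{1/\ell}$. Constants $C$ are absolute, and constants $C_p$ depend only on $p$.

Let $\mathcal P_k$ be the set of orthogonal projections on $\mathbb R^m$ of rank at most $k$. For $p>0$ put
$$\mathrm{cost}_p(B,P)=\sum_j\|(I-P)Be_j\|_2^p,\qquad R(P)=\frac{\mathrm{cost}_p(BS,P)}{\mathrm{cost}_p(B,P)} .$$
If $(I-P)B=0$, both costs vanish. Such $P$ are omitted whenever $R(P)$ appears.

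**Definition 2.1** (PCPS [5, 6]). $BS$ is an $(\epsilon,c,k)$-PCPS of $B$ if, for all $P\in\mathcal P_k$,
$$(1-\epsilon)\|(I-P)B\|_F^2\le\|(I-P)BS\|_F^2+c\le(1+\epsilon)\|(I-P)B\|_F^2 .$$

**Definition 2.2** (Overshoot). Fix $p>0$ and a closed interval $J$, possibly a point or a half-line. For a nonzero subspace $V\subseteq\mathbb R^n$, let
$$\mathrm{emb}(S,V)=\sup_{0\ne y\in V}\mathrm{dist}\Big(\frac{\|S^Ty\|_p^p}{\|y\|_p^p},J\Big),\qquad \mathrm{pc}_k(S,B)=\sup_{P\in\mathcal P_k}\mathrm{dist}\big(R(P),J\big).$$
For $J=\{1\}$ these are the usual distortions.

The next definition describes what sampling theorems for subspaces provide. For a function $v$ on a finite probability space with weights $\pi_i>0$, let $|v|_a$ be its $L^a(\pi)$ norm.

**Definition 2.3** (Adequate sample size). A linear space $\mathcal V$ of such functions is *$L$-flat* if $|v|_\infty^2\le L|v|_2^2$ for all $v\in\mathcal V$. For independent $i_1,\dots,i_q\sim\pi$, put
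$$Z(\mathcal V)=\sup_{v\in\mathcal V,\ |v|_p=1}\Big|\frac1q\sum_{j=1}^q|v(i_j)|^p-1\Big| ,$$
with $Z(\{0\})=0$. We call $q$ *$(p,L,\epsilon)$-adequate* if $q\ge L^{\max(1,p/2)}/\epsilon^2$ and $\mathbb P\{Z(\mathcal V)\le\epsilon\}\ge1/2$ for every $\pi$ and every $L$-flat $\mathcal V$.

By Lewis's theorem [18], for $p\ge1$ every $d$-dimensional subspace of $\ell_p^n$ becomes $d$-flat under a suitable change of density $v(i)=y_i/\pi_i^{1/p}$. Known adequate sizes are listed in the Appendix.

We use the following published results.

**Lemma 2.1.** Let $Y$ be a $d\times q$ Gaussian matrix, and let $s_+$ and $s_-$ be the maximum and minimum of $\|Y^Tu\|_2$ over unit vectors $u$.

1. [9] $\mathbb Es_+\le\sqrt q+\sqrt d$ and $\mathbb Es_-\ge\sqrt q-\sqrt d$.
2. [21] For locally Lipschitz $\phi$, $\mathrm{Var}\,\phi(Y)\le\mathbb E\|\nabla\phi(Y)\|_F^2$. If $\phi$ is $1$-Lipschitz, then $\mathbb P\{\phi>\mathbb E\phi+t\}\le e^{-t^2/2}$.
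3. [16, Prop. A.3] If $q\ge d\ge2$, then $\mathbb P\{1/s_->t\}\le\big(e\sqrt q/((q-d+1)t)\big)^{q-d+1}$.
4. [22] If $d\to\infty$ and $d/q\to\gamma\in(0,1]$, the empirical spectral distribution of $YY^T/q$ converges in probability to a law with support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

**Lemma 2.2** (Spectrum universality [14]). Let $X=X_0+\sum_iX_i$ be a symmetric $N\times N$ matrix. Suppose that $X_0$ is fixed and the $X_i$ are independent, symmetric and centered, with $\|X_i\|_2\le\rho$. Let $X'$ have jointly Gaussian entries with the same mean and covariance as $X$. Put
$$\sigma^2=\|\mathbb E(X-X_0)^2\|_2,\qquad \sigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|\langle u,(X-X_0)v\rangle|^2 .$$
Then, for $t\ge0$, the Hausdorff distance $h$ between the spectra of $X$ and $X'$ satisfies
$$\mathbb P\{h>C(\sigma_*t^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t)\}\le Ne^{-t}.$$

**Lemma 2.3** ([17, Theorems 2.6.7 and 2.14.1]). Let $\mathcal F$ be a class of functions on a finite probability space. Suppose that its subgraphs have VC dimension at most $d$, where $d\ge1$, and that $|\phi|\le\Phi$ for all $\phi\in\mathcal F$. Then, for independent $i_j\sim\pi$,
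$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\frac1q\sum_{j=1}^q\phi(i_j)-\mathbb E_\pi\phi\Big|^2\le\frac{Cd}{q}\,\mathbb E_\pi\Phi^2 .$$

## 3 Approximation of projection costs

Let $\Gamma$ be an $m\times(k+1)$ Gaussian matrix, independent of $S$, and put
$$V_\Gamma=\mathrm{range}(B^T\Gamma)\subseteq\mathbb R^n .$$
This subspace appears only in the analysis. We will show that every ratio $R(P)$ is a weighted average of stretch factors of vectors in $V_\Gamma$. The vectors and the weights depend on $P$, but the subspace does not, so no union bound over $P$ is needed.

For $g\sim\mathcal N(0,1)$ let $\kappa_p=(\mathbb E|g|^{2p})^{1/2}/\mathbb E|g|^p$. In particular, $\kappa_2=\sqrt3$.

**Theorem 3.1** (Reduction). For every $p>0$, every interval $J$, and all $B$ and $S$,
$$\mathrm{pc}_k(S,B)\le\kappa_p\big(\mathbb E_\Gamma\,\mathrm{emb}(S,V_\Gamma)^2\big)^{1/2}.\tag{3.1}$$
Consequently, for every random $n\times q$ matrix $S$ and every $\ell\ge2$,
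$$\sup_{\dim V\le k+1}\|\mathrm{emb}(S,V)\|_{L^\ell}\ \le\ \sup_B\|\mathrm{pc}_k(S,B)\|_{L^\ell}\ \le\ \kappa_p\sup_{\dim V\le k+1}\|\mathrm{emb}(S,V)\|_{L^\ell},\tag{3.2}$$
where $B$ ranges over all nonzero matrices with $n$ columns.

The interval $J$ is the same on both sides, and $\kappa_p$ multiplies only the overshoot. This is why sharp thresholds survive the reduction. Put
$$\theta(\epsilon)=\frac{(1+\sqrt{1-\epsilon^2})^2}{\epsilon^2},\qquad \tau(k,\delta)=\sqrt{k+1}+\sqrt2+\sqrt{2\log(2/\delta)} .$$

**Theorem 3.2** (Optimal width). Let $p=2$, $\epsilon,\delta\in(0,1)$ and $\tau=\tau(k,\delta)$.

**(a)** Let $G$ be an $n\times q$ Gaussian matrix. For every $B$, with probability at least $1-\delta$, all $P\in\mathcal P_k$ satisfy
$$(\sqrt q-\tau)\|(I-P)B\|_F\le\|(I-P)BG\|_F\le(\sqrt q+\tau)\|(I-P)B\|_F .\tag{3.3}$$
If $q\ge\theta(\epsilon)\tau^2$, then on this event $BG/\sqrt{q+\tau^2}$ is an $(\epsilon,0,k)$-PCPS of $B$.

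**(b)** Let $S$ have independent centered entries of variance $1/q$ with $|S_{ij}|\le\rho$. Fix $\epsilon$ and let $k\to\infty$ with $\liminf q/k>\theta(\epsilon)$ and $\rho\log^2q\to0$. Then $BS/\sqrt{1+(k+1)/q}$ is an $(\epsilon,0,k)$-PCPS of $B$ with probability tending to one, uniformly in $B$ and its dimensions.

**(c)** Fix $\epsilon,\delta$ and let $k\to\infty$ with $n/k\to\infty$. Let $S$ be any random $n\times q$ matrix. Suppose that for each $B$, with probability at least $1-\delta$, $BS$ is an $(\epsilon,c,k)$-PCPS of $B$ for some real $c$, which may depend on $B$ and $S$. Then $\liminf q/k\ge\theta(\epsilon)$.

Part (b) covers scaled Rademacher matrices. It also covers sparse matrices whose entries equal $\pm s^{-1/2}$ with probability $s/(2q)$ each and vanish otherwise, provided $s/\log^4q\to\infty$.

For general $p$ we sample columns. A *$\pi$-sampling matrix* has $q$ independent columns, each equal to $e_i/(q\pi_i)^{1/p}$ with probability $\pi_i$.

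**Theorem 3.3** (Strong coresets). Let $p\ge1$ and $J=\{1\}$. There is $L=L(p,k)\le C_pk$ with the following property. Every $B$ admits a distribution $\pi$ on its columns such that, for every $\epsilon\in(0,1/2)$ and every $(p,L,\epsilon)$-adequate $q$, the $\pi$-sampling matrix satisfies
$$\mathbb E\,\mathrm{pc}_k(S,B)\le C_p\epsilon .$$
In particular, $\mathbb E\,\mathrm{pc}_k(S,B)\le\epsilon$ is achieved with
$$q\le\frac{C_p}{\epsilon^2}\times\begin{cases}k\log(2k),&p=1,\\[2pt] k\log(k/\epsilon)\,\log^2\!\big(\log(3k)/\epsilon\big),&1<p<2,\\[2pt] k^{p/2}\log^{2-2/p}(k/\epsilon),&p\ge2.\end{cases}$$

The three theorems are proved in Sections 4.1, 4.5 and 4.7.

## 4 The distortion analysis

### 4.1 An averaging formula and the proof of Theorem 3.1

**Lemma 4.1.** Let $P\in\mathcal P_k$ with $(I-P)B\ne0$. There are a random vector $y\in V_\Gamma$, almost surely nonzero, and a weight $w\ge0$ with $\mathbb Ew=1$ and $\mathbb Ew^2\le\kappa_p^2$, such that for every $S$
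$$R(P)=\mathbb E_\Gamma\Big[w\,\frac{\|S^Ty\|_p^p}{\|y\|_p^p}\Big].\tag{4.1}$$

*Proof.* The matrix $P\Gamma$ has $k+1$ columns and rank at most $k$. Choose a unit vector $u$ in its kernel, as a measurable function of $P\Gamma$. Put
$$x=\Gamma u=(I-P)\Gamma u,\qquad y=B^Tx\in V_\Gamma .$$
The matrices $P\Gamma$ and $(I-P)\Gamma$ are independent. Conditioning on $P\Gamma$ therefore shows that $x\sim\mathcal N(0,I-P)$. In particular, $y\ne0$ almost surely.

For any matrix $M$ with $m$ rows, the $j$-th entry of $M^Tx$ is centered Gaussian with standard deviation $\|(I-P)Me_j\|_2$. Hence
$$\mathbb E\|M^Tx\|_p^p=\mathbb E|g|^p\,\mathrm{cost}_p(M,P).$$
Taking $M=BS$ and $M=B$ gives (4.1) with $w=\|y\|_p^p/\mathbb E\|y\|_p^p$. Finally, Minkowski's inequality gives
$$\Big\|\sum_j|y_j|^p\Big\|_{L^2}\le(\mathbb E|g|^{2p})^{1/2}\,\mathrm{cost}_p(B,P),$$
so $\|w\|_{L^2}\le\kappa_p$. ∎

*Proof of Theorem 3.1.* The function $\mathrm{dist}(\cdot,J)$ is convex. By (4.1), Jensen's inequality and the Cauchy–Schwarz inequality,
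$$\mathrm{dist}(R(P),J)\le\mathbb E_\Gamma[w\,\mathrm{emb}(S,V_\Gamma)]\le\kappa_p\big(\mathbb E_\Gamma\,\mathrm{emb}(S,V_\Gamma)^2\big)^{1/2}.$$
The right side does not depend on $P$, which proves (3.1). For $\ell\ge2$ it follows that
$$\mathbb E_S\,\mathrm{pc}_k(S,B)^\ell\le\kappa_p^\ell\,\mathbb E_\Gamma\mathbb E_S\,\mathrm{emb}(S,V_\Gamma)^\ell .$$
This gives the upper bound in (3.2).

For the lower bound, let $\dim V=d\le k+1$ and let the rows of $B\in\mathbb R^{d\times n}$ form a basis of $V$. For a unit vector $u\in\mathbb R^d$, the projection $P=I-uu^T$ lies in $\mathcal P_k$, and $R(P)=\|S^TB^Tu\|_p^p/\|B^Tu\|_p^p$. Thus $\mathrm{pc}_k(S,B)\ge\mathrm{emb}(S,V)$. ∎

### 4.2 Gaussian sketches

In Sections 4.2–4.5 we take $p=2$.

**Lemma 4.2.** Let $S=G$ be Gaussian, $D_+=\sup_P\sqrt{R(P)}$ and $D_-=\inf_P\sqrt{R(P)}$. Then
$$\sqrt q-\sqrt{k+1}-\sqrt2\le\mathbb ED_-\le\mathbb ED_+\le\sqrt q+\sqrt{k+1}+\sqrt2 .$$

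*Proof.* Let $s_\pm$ be the extreme values of $\|G^Ty\|_2$ over unit vectors $y\in V_\Gamma$. Almost surely, $V_\Gamma$ has the fixed dimension $d=\min(\mathrm{rank}\,B,k+1)$. So $s_\pm$ have the laws described in Lemma 2.1, both conditionally on $\Gamma$ and unconditionally. They are $1$-Lipschitz in $G$, whence
$$\mathrm{Var}\,s_\pm\le1,\qquad \mathrm{Var}(s_+^2)\le4\,\mathbb Es_+^2 .$$

The weight in Lemma 4.1 has mean $1$ and variance at most $2$. For any square-integrable $\phi(\Gamma,G)$ we therefore have
$$|\mathbb E_\Gamma[w\phi]-\mathbb E_\Gamma\phi|\le\sqrt{2\,\mathrm{Var}_\Gamma\,\phi},\qquad \mathbb E_G\sqrt{\mathrm{Var}_\Gamma\,\phi}\le\sqrt{\mathrm{Var}\,\phi}.\tag{4.2}$$

By (4.1), $R(P)\ge\mathbb E_\Gamma[ws_-^2]\ge(\mathbb E_\Gamma[ws_-])^2$. Hence $D_-\ge\mathbb E_\Gamma s_--\sqrt{2\,\mathrm{Var}_\Gamma\,s_-}$. Taking expectations proves the lower bound.

Similarly, $R(P)\le\mathbb E_\Gamma[ws_+^2]$. Put $M^2=\mathbb Es_+^2$ and $a=\sqrt q+\sqrt{k+1}\ge2$. Then $M^2\le a^2+1$ and $M\le a+1/(2a)$. By (4.2),
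$$\mathbb ED_+^2\le M^2+2\sqrt2M\le a^2+1+2\sqrt2a+\sqrt2/a\le(a+\sqrt2)^2 .\qquad∎$$

### 4.3 Sketches with bounded entries

**Lemma 4.3.** Let $q\ge k+1$, $\gamma=(k+1)/q$ and $J=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Let $S$ have independent centered entries of variance $1/q$ with $|S_{ij}|\le\rho\le1/\log^2q$. Then, for every $B$,
$$\|\mathrm{pc}_k(S,B)\|_{L^2}\le C(\rho\log^2q)^{1/3}.$$

*Proof.* By Theorem 3.1 it suffices to bound $\mathrm{emb}(S,V)$ when $d=\dim V\le k+1$. Let $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $V$, and put $Y=U^TS$. As in [15], we border $Y$ to separate its small singular values from zero:
$$X=\begin{pmatrix}0&Y&I_d\\Y^T&0&0\\I_d&0&0\end{pmatrix}.$$
The spectrum of $X$ consists of $0$ and the numbers $\pm\sqrt{1+\sigma_i(Y)^2}$, $i\le d$.

Each entry of $S$ contributes to $X$ an independent summand of norm at most $\rho$. The entries of $Y$ are uncorrelated with variance $1/q$. So Lemma 2.2 applies with $N\le3q$, $\sigma=1$ and $\sigma_*\le q^{-1/2}\le\rho$. Its Gaussian model $X'$ is built in the same way from a Gaussian matrix scaled by $q^{-1/2}$. Integrating the tail bound gives
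$$\|h\|_{L^4}\le C(\rho\log^2q)^{1/3}.$$

Let $J'=\{\sqrt{1+z}:z\in J\}$. This interval lies in $[1,\sqrt5]$ and contains $\sqrt2$. By Lemma 2.1, the positive eigenvalues of $X'$ lie within a distance $\xi$ of $J'$, where $\|\xi\|_{L^4}\le C/\sqrt q$.

Consider an eigenvalue $x\ge1$ of $X$ and a nearest eigenvalue of $X'$. If the latter is positive, then $\mathrm{dist}(x,J')\le h+\xi$. Otherwise $h\ge x\ge|x-\sqrt2|$, and the same bound holds. Squaring gives
$$\mathrm{emb}(S,V)\le(h+\xi)(2\sqrt5+h+\xi),$$
and the claim follows. ∎

### 4.4 A lower bound for every oblivious sketch

**Lemma 4.4.** Let $k\to\infty$ with $q\ge k$ and $k/q\to\gamma\in(0,1]$. Let $Y$ be a $k\times q$ Gaussian matrix, and let $D\ne0$ be any deterministic diagonal $q\times q$ matrix. Then the largest and smallest singular values $\sigma_\pm$ of $YD$ satisfy
$$\frac{\sigma_-}{\sigma_+}\le\frac{1-\sqrt\gamma}{1+\sqrt\gamma}+o(1)\quad\text{in probability.}$$

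*Proof.* Normalize $\mathrm{tr}\,D^2=1$ and put $M_\pm^2=\mathbb E\sigma_\pm^2$. As functions of the diagonal of $D^2$, the quantity $M_+^2$ is convex and $M_-^2$ is concave. Both are invariant under permutations. Averaging over permutations and applying Lemma 2.1(4) gives
$$M_+^2\ge\mathbb E\lambda_{\max}(YY^T/q)\ge(1+\sqrt\gamma)^2-o(1),$$
$$M_-^2\le\mathbb E\lambda_{\min}(YY^T/q)\le(1-\sqrt\gamma)^2+o(1).$$
The last step uses uniform integrability, which holds because $\lambda_{\min}(YY^T/q)$ is at most the first diagonal entry.

The functions $\sigma_\pm$ are $\|D\|_2$-Lipschitz in $Y$. Moreover, $M_+^2\ge k\|D\|_2^2$, since $\sigma_+$ is at least the norm of each column of $YD$. Therefore
$$\mathbb E(\sigma_\pm-M_\pm)^2\le2\,\mathrm{Var}\,\sigma_\pm\le2M_+^2/k .$$
Thus $\sigma_-/\sigma_+-M_-/M_+\to0$ in probability. ∎

### 4.5 Proof of Theorem 3.2

**(a)** For $M\ne0$, the map $G\mapsto\|MG\|_F/\|M\|_F$ is $1$-Lipschitz. Hence so are $D_+$ and $D_-$. Lemma 4.2 and Gaussian concentration with $t=\sqrt{2\log(2/\delta)}$ give (3.3). For $x=\sqrt q/\tau\ge1$,
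$$\frac{(\sqrt q\pm\tau)^2}{q+\tau^2}=1\pm\frac{2x}{1+x^2},\qquad\text{and}\qquad\frac{2x}{1+x^2}\le\epsilon\iff x^2\ge\theta(\epsilon).\tag{4.3}$$
This proves the second assertion.

**(b)** Dividing $S$ by $\sqrt{1+\gamma}$ turns the interval in Lemma 4.3 into $1\pm2\sqrt\gamma/(1+\gamma)$. By (4.3), its half-width eventually stays below $\epsilon$ by a fixed margin. Lemma 4.3 and Markov's inequality finish the proof.

**(c)** Let $B$ be a $k\times n$ Gaussian matrix. By Fubini's theorem, some fixed $S$ succeeds with probability at least $1-\delta$ over $B$. On success, the choice $P=I_k$ forces $c=0$. The choices $P=I-uu^T$ then give
$$(1-\epsilon)\|B^Tu\|_2^2\le\|S^TB^Tu\|_2^2\le(1+\epsilon)\|B^Tu\|_2^2\quad\text{for all }u\in\mathbb R^k.\tag{4.4}$$
In particular, $S\ne0$ and $q\ge k$.

If $\liminf q/k=\infty$, there is nothing to prove. Otherwise pass to a subsequence along which $q/k$ tends to its lower limit $1/\gamma$, with $\gamma\in(0,1]$. Eventually $n\ge q$. By rotation invariance, the singular values of $BS$ are distributed as those of $YD$, where $D$ contains the singular values of $S$.

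Since $n/k\to\infty$, the condition number of $B$ tends to $1$ in probability by Lemma 2.1. Comparing (4.4) with Lemma 4.4 yields
$$\sqrt{\frac{1-\epsilon}{1+\epsilon}}\le\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.$$
Equivalently, $\epsilon\ge2\sqrt\gamma/(1+\gamma)$. By (4.3), $1/\gamma\ge\theta(\epsilon)$. ∎

### 4.6 The sampling distribution

Now let $p\ge1$. Lewis's theorem makes each $V_\Gamma$ flat, but with a density that depends on $\Gamma$. We need one density that works for most $\Gamma$. We use a regularized form of Lewis's construction, in the spirit of ridge leverage scores [24].

**Lemma 4.5.** Let $B$ have full row rank $m$ and nonzero columns $b_i$, and let $0<D<m$. There are a positive probability vector $\pi$ and a number $a>0$ such that $f_i=ab_i/\pi_i^{1/p}$ and $\Sigma=\sum_i\pi_if_if_i^T$ satisfy
$$f_i^T(\Sigma+I)^{-1}f_i=D\quad\text{for all }i,\qquad \mathrm{tr}\big(\Sigma(\Sigma+I)^{-1}\big)=D .$$

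*Proof.* For $t\ge0$, maximize
$$\log\det M-\mathrm{tr}\,M-\frac{2t}p\sum_i(b_i^TMb_i)^{p/2}$$
over positive definite $M$. The objective is strictly concave in $M^{1/2}$. It tends to $-\infty$ at the boundary and at infinity, uniformly in $t$. So the maximizer exists, is unique, and depends continuously on $t$. It satisfies
$$M^{-1}=I+t\sum_i(b_i^TMb_i)^{p/2-1}b_ib_i^T.\tag{4.5}$$

Put $\omega_i=t(b_i^TMb_i)^{p/2}$. Multiplying (4.5) by $M$ and taking traces gives $\sum_i\omega_i=m-\mathrm{tr}\,M$. This sum vanishes at $t=0$. As $t\to\infty$ we have $(b_i^TMb_i)^{p/2}\le m/t\to0$. The $b_i$ span $\mathbb R^m$, so $M\to0$ and the sum tends to $m$.

Choose $t$ with $\sum_i\omega_i=D$, and set
$$\pi_i=\omega_i/D,\qquad f_i=\sqrt D\,b_i/(b_i^TMb_i)^{1/2}.$$
These vectors have the required form, and (4.5) reads $M^{-1}=I+\Sigma$. This proves the first identity. Averaging it over $\pi$ proves the second. ∎

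Fix the parameters
$$d=k+1,\qquad s=\lceil12p\rceil d,\qquad D=8s,\qquad F_0=35\sqrt D,\qquad L=2F_0^2 .$$

**Lemma 4.6.** Suppose $m>D$ and take $\pi,f_i$ from Lemma 4.5. Let $\mathcal V_\Gamma$ be the space of functions $v(i)=f_i^T\Gamma u$ with $u\in\mathbb R^d$. There is a function $F(i)$, depending on $\Gamma$, such that
$$|v(i)|\le F(i)\,|v|_2\quad\text{for all }v\in\mathcal V_\Gamma,\qquad \mathbb E_\Gamma\big(F(i)/F_0\big)^s\le e^{-s}\quad\text{for all }i .$$

*Proof.* Let $H$ project onto the eigenvectors of $\Sigma$ with eigenvalues at least $1$. Lemma 4.5 gives
$$\|\Sigma^{-1/2}Hf_i\|_2^2\le2D,\qquad\|(I-H)f_i\|_2^2\le2D .$$
Let $\sigma$ be the smallest singular value of $\Sigma^{1/2}\Gamma$. Then $|v|_2=\|\Sigma^{1/2}\Gamma u\|_2\ge\sigma\|u\|_2$. Let $\chi_i=\|\Gamma^Tz_i\|_2$, where $z_i$ is a unit vector whose span contains $(I-H)f_i$. Splitting $f_i=Hf_i+(I-H)f_i$ proves the first claim with
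$$F(i)=\sqrt{2D}\,(1+\chi_i/\sigma).$$

The matrix $\Sigma(\Sigma+I)^{-1}\preceq\Sigma$ has eigenvalues in $[0,1]$ and integer trace $D$. It is therefore a convex combination of orthogonal projections of rank $D$. Since $\lambda_{\min}$ is concave and $x^{-s}$ is convex and decreasing,
$$\mathbb E\sigma^{-2s}\le\mathbb E\sigma_0^{-2s},$$
where $\sigma_0$ is the smallest singular value of a $D\times d$ Gaussian matrix.

By Lemma 2.1(3), the variable $T=\sqrt D/(2e\sigma_0)$ satisfies $\mathbb P\{T>t\}\le t^{-D/2}=t^{-4s}$ for $t\ge1$. Hence $\mathbb ET^{2s}\le2$. Also $\mathbb E\chi_i^{2s}\le(d+2s)^s\le D^s$. The Cauchy–Schwarz inequality gives $\mathbb E(\chi_i/\sigma)^s\le\sqrt2\,(2e)^s$. Therefore
$$\|F(i)\|_{L^s}\le9\sqrt{2D}\le F_0/e .\qquad∎$$

**Lemma 4.7.** If $q$ is $(p,L,\epsilon)$-adequate and $\epsilon\le1$, then $\|Z(\mathcal V)\|_{L^2}\le5\epsilon$ for every $L$-flat $\mathcal V$.

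*Proof.* Put $b=L^{\max(1,p/2)}$. Flatness gives $|v|_\infty^p\le b|v|_p^p$. For $p\ge2$ this follows from $|v|_2\le|v|_p$, and for $p\le2$ from $|v|_2^2\le|v|_\infty^{2-p}|v|_p^p$.

Let $\phi=|v|^p$, where $v$ attains the supremum in $Z=Z(\mathcal V)$, and let the $i_j'$ be fresh samples. The Efron–Stein inequality [21] gives
$$\mathrm{Var}\,Z\le\frac1{q^2}\sum_j\mathbb E\big(\phi(i_j)-\phi(i_j')\big)^2\le\frac b{q^2}\sum_j\mathbb E\big(\phi(i_j)+\phi(i_j')\big)\le\epsilon^2(2+\mathbb EZ).$$
A median of $Z$ is at most $\epsilon$, and the mean lies within one standard deviation of it. So $\mathbb EZ\le\epsilon+\epsilon\sqrt{2+\mathbb EZ}$. This forces $\mathbb EZ\le4\epsilon$, and then $\mathbb EZ^2\le22\epsilon^2$. ∎

### 4.7 Proof of Theorem 3.3

By (3.1), it suffices to show that $\|\mathrm{emb}(S,V_\Gamma)\|_{L^2}\le C_p\epsilon$, with the norm taken over both $S$ and $\Gamma$. The law of $V_\Gamma$ depends only on $B^TB$. We may therefore assume that $B$ has full row rank, and we discard its zero columns.

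Under the change of density $v(i)=y_i/\pi_i^{1/p}$, the subspace $V_\Gamma$ becomes a function space $\mathcal V_\Gamma$, and $\mathrm{emb}(S,V_\Gamma)=Z(\mathcal V_\Gamma)$. If $m\le D$, Lewis's theorem makes the whole row space $L$-flat, and Lemma 4.7 applies. So assume $m>D$, and take $\pi$ and $F$ from Lemma 4.6.

Put $\eta=\mathbb E_\pi(F/F_0)^s$, so that $\mathbb E_\Gamma\eta\le e^{-s}$. Define an exceptional set of indices, depending on $\Gamma$, by
$$\mathcal E=\begin{cases}\{i:F(i)>F_0\},&\text{if }F_0^2\eta\le1/2,\\ \{1,\dots,n\},&\text{otherwise.}\end{cases}$$
By Markov's inequality,
$$\mathbb E_\Gamma\,\pi(\mathcal E)\le(1+2F_0^2)e^{-s}.\tag{4.6}$$
We split $|v|^p=|v1_{\mathcal E^c}|^p+|v1_{\mathcal E}|^p$ and bound the two sampling errors for $|v|_p=1$.

*The first part.* If $F_0^2\eta\le1/2$, then $|v1_{\mathcal E}|_2^2\le F_0^2\eta\,|v|_2^2\le|v|_2^2/2$. Hence
$$|v1_{\mathcal E^c}|_\infty^2\le F_0^2|v|_2^2\le L\,|v1_{\mathcal E^c}|_2^2 .$$
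In the other case $v1_{\mathcal E^c}=0$. Thus the truncated functions always form an $L$-flat space, and $|v1_{\mathcal E^c}|_p\le1$. By Lemma 4.7, their largest sampling error has $L^2$ norm at most $5\epsilon$.

*The second part.* Hölder's inequality gives $|v|_2\le|v|_1^{1/3}|v|_4^{2/3}$, and Lemma 4.6 gives $|v|_4\le|F|_4|v|_2$. Together they yield $|v|_2\le|F|_4^2|v|_p$. So the functions $|v1_{\mathcal E}|^p$ have the envelope
$$\Phi=\big(|F|_4^2\,F\big)^p1_{\mathcal E}.$$
For $t\ge0$, the condition $t<|v1_{\mathcal E}(i)|^p$ is a union of two conditions that are affine in $v$. The subgraphs therefore have VC dimension $O(d)$.

Since $s\ge12p$,
$$\mathbb E_\Gamma\mathbb E_\pi\big(|F|_4^2F\big)^{4p}\le\mathbb E_\Gamma|F|_{12p}^{12p}\le F_0^{12p}.$$
By Lemma 2.3, the Cauchy–Schwarz inequality and (4.6), the mean square of the largest sampling error of the second part is at most
$$\frac{Cd}q\,F_0^{6p}\,(1+2F_0^2)^{1/2}e^{-s/2}\le\frac{C_p}q\le C_p\epsilon^2 .$$
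Here we used that $d$ and $F_0^2$ are both $O(s)$.

Adding the two parts proves the first assertion. The stated sizes follow from Lemma A.1, applied with $\epsilon/C_p$ in place of $\epsilon$. ∎

## 5 Comparison of design parameters

### 5.1 The number of Gaussian columns

Table 1 evaluates the formulas at $\delta=0.1$. No experiments are involved. The last column is the asymptotic optimum and is not a lower bound for finite $k$.

**Table 1.** Sketch width $q$, to three significant digits.

| $k$ | $\epsilon$ | $288k/(\epsilon^2\delta)$ from [1] | Theorem 3.2(a) | $\theta(\epsilon)k$ |
|---|---|---|---|---|
| 20 | 0.5 | $2.30\cdot10^5$ | $9.94\cdot10^2$ | $2.79\cdot10^2$ |
| 20 | 0.1 | $5.76\cdot10^6$ | $2.84\cdot10^4$ | $7.96\cdot10^3$ |
| 1000 | 0.5 | $1.15\cdot10^7$ | $1.76\cdot10^4$ | $1.39\cdot10^4$ |
| 1000 | 0.1 | $2.88\cdot10^8$ | $5.02\cdot10^5$ | $3.98\cdot10^5$ |

### 5.2 The condition on the sketch

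Lemma 4.3 of [1] asserts, in particular, that the condition
$$\mathbb E(\|S^Tx\|_2^2-1)^2\le\epsilon^2\delta/(36k)\quad\text{for all unit }x$$
yields an $(\epsilon,0,k)$-PCPS with probability at least $1-4\delta$. This implication is false.

To see this, let each row of $S$ independently contain one random sign in a uniformly random position. The left side is then at most $2/q$, so the condition holds with $q=\lceil72k/(\epsilon^2\delta)\rceil$. Take $B=I_{k+1}$, fix $\epsilon<1$ and $\delta<1/4$, and let $k\to\infty$. With probability tending to one, two rows of $S$ use the same position. Then $\mathrm{rank}(BS)\le k$, so some $P\in\mathcal P_k$ has sketched cost $0$ and true cost at least $1$.

Theorem 3.1 supplies the correct condition. The Gaussian width claimed in [1] remains valid, as a consequence of (3.3).

### 5.3 The log-determinant estimator

**Corollary 5.1.** Let $A\succeq I$ be a symmetric $n\times n$ matrix, $B=\log A$, $k\le n$ and $\epsilon,\delta\in(0,1)$. Let $Q$ contain $k$ leading left singular vectors of $BG$, where $G$ is Gaussian with $q\ge4\tau(k,\delta/2)^2$ columns. Put $\Delta=(I-QQ^T)B(I-QQ^T)$. Let $z_1,\dots,z_N$ be Rademacher vectors, independent of each other and of $G$, with $N\ge9/(k\epsilon^2\delta)$. Then, with probability at least $1-\delta$,
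$$\Big|\mathrm{tr}(Q^TBQ)+\frac1N\sum_{i=1}^Nz_i^T\Delta z_i-\log\det A\Big|\le\epsilon\log\det A .$$

*Proof.* We may assume $B\ne0$. Let $B_k$ be its best rank-$k$ approximation. Then
$$\|B-B_k\|_F^2\le\frac{\mathrm{tr}(B_k)\,\mathrm{tr}(B-B_k)}k\le\frac{(\mathrm{tr}\,B)^2}{4k}.$$
The projection $QQ^T$ minimizes the sketched cost. By (3.3), with probability at least $1-\delta/2$,
$$\|\Delta\|_F\le\|(I-QQ^T)B\|_F\le3\|B-B_k\|_F .$$
Given such a $G$, the estimator is unbiased and has variance at most $2\|\Delta\|_F^2/N\le9(\mathrm{tr}\,B)^2/(2kN)$. Chebyshev's inequality bounds the remaining failure probability by $\delta/2$. ∎

The corollary assumes exact products with $\log A$, so Lanczos errors must be added separately. Taking $k$ and $N$ of order $1/\epsilon$ recovers the Hutch++ rate [2] for the subspace of [1], at fixed $\delta$.

## 6 Conclusions

Preserving every rank-$k$ projection cost is equivalent to embedding $(k+1)$-dimensional subspaces, in the quantitative sense of (3.2). For the Frobenius cost, this identifies $\theta(\epsilon)k$ as the optimal asymptotic width of an oblivious sketch. For $p\ge1$, any improved bound for independent sampling from flat spaces now carries over to strong coresets.

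Two matters are left open. The lower bound in Theorem 3.2(c) is asymptotic and assumes $n/k\to\infty$. We have also not analyzed the time needed to compute the sampling distribution in Theorem 3.3.

## Appendix: Known adequate sample sizes

**Lemma A.1.** Let $L\ge2$, $q\ge3$ and $\epsilon\in(0,1/2)$. Then $q$ is $(p,L,\epsilon)$-adequate if
$$q\ge\frac{C_p}{\epsilon^2}\times\begin{cases}L\log L,&p=1,\\[2pt] L\log q\,\log^2\!\big((\log q)/\epsilon\big),&1<p<2,\\[2pt] L^{p/2}\log^{2-2/p}q,&p\ge2.\end{cases}$$

*Proof.* Let $\varphi(i)\in\mathbb R^d$ list the values at $i$ of an $L^2(\pi)$-orthonormal basis of an $L$-flat space. Flatness means $\|\varphi(i)\|_2^2\le L$ for all $i$. Averaging gives $d\le L$.

*The case $1\le p<2$.* Consider the matrix with rows $a_i=\pi_i^{1/p}\varphi(i)$, ignoring zero rows. Its Lewis weights are the positive solution of $\omega=T(\omega)$, where
$$T(u)_i=\Big(a_i^T\Big(\sum_ju_j^{1-2/p}a_ja_j^T\Big)^{-1}a_i\Big)^{p/2}.$$
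Cohen and Peng [19, Theorem 7.1], building on Talagrand [23], prove that $q$ independent samples give $Z\le\epsilon$ with probability at least $1/2$ whenever $q\pi_i\ge\alpha\omega_i$ for all $i$. Here $\alpha=C\epsilon^{-2}\log(2d)$ for $p=1$, and $\alpha=C_p\epsilon^{-2}\log q\,\log^2((\log q)/\epsilon)$ for $1<p<2$.

It remains to check that $\omega\le L\pi$. Flatness gives $T(L\pi)\le L\pi$. The map $T$ is monotone and homogeneous of degree $1-p/2$. With $c=\max_i\omega_i/(L\pi_i)$ we obtain
$$\omega\le T(cL\pi)\le c^{1-p/2}L\pi .$$
Thus $c\le c^{1-p/2}$, so $c\le1$.

*The case $p\ge2$.* We use a theorem of Guédon and Rudelson [20, Theorem 1.2]. Let $K$ be a symmetric convex body in the Euclidean unit ball, with modulus of convexity of power type $p$. Let $X_1,\dots,X_q$ be independent copies of a vector $X$ with $\|X\|_2\le\sqrt L$ and $\sup_{u\in K}\mathbb E|X^Tu|^p\le1$. Then
$$\mathbb E\sup_{u\in K}\Big|\frac1q\sum_j|X_j^Tu|^p-\mathbb E|X^Tu|^p\Big|\le\beta+\beta^2,\qquad\beta=\frac{C'L^{p/4}(\log q)^{1-1/p}}{\sqrt q},$$
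where $C'$ depends only on $p$ and the convexity constant.

Take $X=\varphi(i)$ and $K=\{u:|\varphi^Tu|_p\le1\}$. The body $K$ lies in the Euclidean unit ball because $|v|_2\le|v|_p$, and it has the required convexity by Clarkson's inequality. Markov's inequality completes the proof. ∎
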